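# The Cost of the Missing Label: Probing a Source to Vet a View Learned by Example

Claude

*Autonomous unpublished manuscript*

## Abstract

SPHINX learns a conjunctive view from one example and yes/no answers. To vet the view, it must also establish that certain examples are *missing* from the source. We ask how many source queries this takes. In our model a query, or probe, requires some of the $n$ predicates to be true and others false. It returns one matching row or reports that none exists. Suppose the source has at most $N$ distinct feature vectors, and an omniscient oracle could vet any view with at most $c$ probes, where $2\le c\le N$. Let $k\ge2$ be the least integer with $N\le c^{k^2}$, and put

$$\Phi=\min\{c^k,\ (Nc^{k-1})^{1/k}\}.$$

We give a randomized learner that never errs, asks at most $n(c+1)$ questions, and makes $O(n^8\Phi)$ probes in expectation. Its local computation is not polynomial. The exponent is optimal: for each $\delta>0$, if $c$ exceeds a sufficiently large power of $\log N$, every learner that never errs needs $\Phi^{1-\delta}$ probes on some source with $O_\delta(\log N)$ predicates. Under the same kind of condition on $c$, deterministic learners need $N/2$ probes on some source with $O(\log^2N)$ predicates.

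## 1. Introduction

The SPHINX system of Barbançon and Miranker [4] lets a user define a view by supplying one example. The predicates that hold on this example become features, and the view is an unknown conjunction of them. The system proposes further examples from the source data until the view is determined.

Because the examples must be real, SPHINX has three labels. It chooses a feature vector and looks for a matching example. If it finds one, the user labels it *positive* or *negative*. Otherwise the label is *missing*. Missing labels are what allow the system to stop when the data cannot separate the remaining queries.

The experiments in [4, Table 3] compare SPHINX with an oracle that knows the answer, but count only positive and negative labels. We make that comparison for the work done at the source. The sources in [4] are mostly wrapped web sites, where this work need not be cheap.

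Take the product catalog of [4], with its 17 features. Suppose every 5-star product happens to be made by ACME. One search for a 5-star product from another manufacturer comes back empty, and disposes of $2^{15}$ feature vectors. The oracle knows which searches of this kind will come back empty. The learner has to guess, and a wrong guess only yields a row. We allow such partially specified searches, which extend the fully specified sub-goals of [4], and call them probes.

If the oracle needs $c$ probes and there are $N$ distinct feature vectors, is the learner's cost closer to $c$ or to $N$? We determine the worst-case exponent when $c$ is at least a large power of $\log N$, disregarding factors polynomial in the number of features.

- A deterministic learner can do essentially no better than copying the source.
- A randomized learner needs about $\Phi$ probes. This is at most $\sqrt{cN}$, and equals $2^{(1+o(1))\sqrt{\log c\,\log N}}$ when $c=N^{o(1)}$.

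The exponent of $\Phi$ alternates between slopes and plateaus, as Table 1 shows.

| $\alpha$ | 1 to 3 | 3 to 4 | 4 to 7 | 7 to 9 | 9 to 13 | 13 to 16 |
|---|---|---|---|---|---|---|
| $\log_c\Phi$ | $(\alpha+1)/2$ | $2$ | $(\alpha+2)/3$ | $3$ | $(\alpha+3)/4$ | $4$ |

Table 1 – The optimal exponent when $N=c^\alpha$

Section 2 reviews related work, and Section 3 defines the model. Section 4 gives the learner, which Section 5 analyzes. Section 6 constructs the hard sources, and Section 7 concludes. Proofs are in the Appendix.

## 2. Related Work

The number of user questions has been studied closely. Bonifati, Ciucanu and Staworko [5] identify the tuples whose labels are already implied when learning a join. Bshouty, Drachsler-Cohen, Vechev and Yahav [7] learn a conjunction or disjunction of $n$ predicates within a factor $n$ of the optimal number of questions. Our rule for choosing questions is essentially theirs. Our contribution concerns the cost of finding the examples and showing that no others matter.

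Sheng, Zhang, Tao and Jin [11] give optimal algorithms for copying a database through a search form. With Boolean attributes and one row per answer, copying takes $O(nN)$ probes. Asudeh, Thirumuruganathan, Zhang and Das [3] seek only the undominated rows, or skyline. Their algorithm for two-ended range conditions makes $O(n\min\{S^{n+1},N\})$ probes for a skyline of size $S$. They also show that instance optimality fails for point conditions in higher dimensions. Vetting a view that contains only the initial example requires finding the skyline of the other rows. Our lower bound concerns that case, and survives the assumption of [3] that the source's ranking respects dominance.

If probes can only require predicates to be true, the Dualize and Advance algorithm of Gunopulos et al. [9] finds the skyline with a number of probes polynomial in $n$ and the certificate size. Negated predicates make smaller certificates possible, and these can be hard to find. Certificates made of empty boxes also occur in the join algorithms of Abo Khamis, Ngo, Ré and Rudra [1]. There an index supplies the boxes, whereas our learner must guess them.

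The closest techniques come from learning DNF formulas with equivalence queries. Hellerstein, Kletenik, Sellie and Servedio [10] learn $c$-term formulas with $2^{O(\sqrt{n\log c}\,\log n)}$ queries. They also trade query count against hypothesis size by combining sampled hypotheses, following Bshouty et al. [6]. Our intersections of sampled cubes are a one-sided form of that idea. Our hard sources hide a random monotone DNF, as do the lower bounds of Angluin [2] and of [10].

Those upper bounds do not depend on $N$, and offer no saving over copying once $n\ge\log^2N$. Those lower bounds exclude membership queries, which a fully specified probe provides. To obtain the exact exponent in $c$ and $N$, we cut the sampled intersections into equal pieces, and we construct a source that is fixed before the learner runs.

## 3. Probing a Source

### 3.1 Probes and Questions

There are $n\ge2$ features. Vectors in $\{0,1\}^n$ are ordered componentwise, $u\wedge v$ is the componentwise minimum, and $\mathbf 1$ is the all-ones vector. We write $\log$ for the base 2 logarithm.

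**Definition:** *Source, Target*

A *source* is a set $P\subseteq\{0,1\}^n$ containing $\mathbf 1$. Its elements are *rows*. A *query* is a vector $q$, and it selects the rows $y\ge q$. A row is *positive* if the *target* query selects it, and *negative* otherwise.

Thus $P$ is the set of feature vectors of the data mappings, and $\mathbf 1$ is the user's initial example. Labels apply to data mappings, as in [4, Lemma 1]. The source and target are fixed in advance and unknown to the learner.

**Definition:** *Cube, Probe, Question*

A *cube* is the set of vectors obtained by fixing some features to 1 and some others to 0. A *probe* of a cube $Q$ returns a row of $P\cap Q$, or *missing* if there is none. A *question* asks the user for the label of a returned row.

There are $3^n$ cubes. In our upper bound the source may choose adaptively which row to return. In our lower bounds it is *ranked*: it returns the first matching row in a fixed order.

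### 3.2 Certificates

A *transcript* records the probes and questions so far, with their answers. Let $s$ be the componentwise minimum of $\mathbf 1$ and the rows labeled positive. This is the most specific vector of [4].

**Definition:** *Settled, Conclusive*

A vector $v$ is *settled* if one of the following holds:

1. $v\ge s$;
2. $v\wedge s\le y$ for some row $y$ labeled negative;
3. $v$ lies in a cube reported missing.

A transcript is *conclusive* if every vector is settled.

Lemma 1 says that this is exactly the condition for a view to be vetted.

**Lemma 1:** A transcript is conclusive if and only if some single query selects the correct rows for every source and target consistent with it. In that case $s$ is such a query.

Accordingly, a *learner* may stop only on a conclusive transcript. It may use randomness, but it never errs.

**Definition:** *Certificate Size*

Let $c(P,q)$ be the least number of probes in a conclusive transcript consistent with $P$ and target $q$. The *certificate size* of $P$ is $c(P)=\max_q c(P,q)$.

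The maximum over targets follows the definition of teaching dimension [8]. We will also need two standard decompositions.

**Lemma 2:** A cube with $p\ge1$ vectors removed is a union of at most $np$ cubes. The intersection of a cube with an interval of the lexicographic order is a union of at most $2n$ cubes.

### 3.3 The Cost Function

For integers $2\le c\le N$, let $k\ge2$ be the least integer with $N\le c^{k^2}$.

$$\Phi(c,N)=\min\{c^k,\ (Nc^{k-1})^{1/k}\}$$

Formula 1 – Cost of vetting a view

The choice of $k$ gives $c^{(k-1)^2}\le N\le c^{k^2}$, and hence $c^{k-1}\le\Phi\le c^k$. In particular, $\log\Phi$ differs from $\sqrt{\log c\,\log N}$ by at most $\log c$.

## 4. A Randomized Probing Algorithm

### 4.1 Choosing Questions

**Definition:** *Frontier, Candidate*

The *level* of $v$ is the number of ones in $v\wedge s$. The *frontier* $W$ is the set of unsettled vectors whose level is highest among unsettled vectors. A *candidate* is a cube containing no row returned so far.

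**Definition:** *Labeling rule*

While some previously returned row lies in $W$, ask the user about it and recompute $s$ and $W$.

Each question settles its row, so the rule terminates. Returned rows outside the frontier are not shown to the user, but they still eliminate candidates.

### 4.2 Choosing Probes

A useful probe either comes back missing and settles much of $W$, or returns a row that eliminates many candidates. The difficulty is that the source may return rows that lie in very few candidates. We avoid those rows by intersecting several random candidates and then probing only a random piece of the intersection.

**Definition:** *Piece*

Let $\lambda$ be the probability distribution on candidates with $\lambda(Q)$ proportional to $|Q\cap W|^r$, where $r=2n^2$. Given integers $d$ and $t$, put $w=\lceil |W|/t\rceil$.

For each $d$-tuple of candidates, list $W\cap Q_1\cap\dots\cap Q_d$ lexicographically. Cut the list into groups of exactly $w$ consecutive vectors, discarding any remainder. Each group defines a *piece*: all vectors of $Q_1\cap\dots\cap Q_d$ between the group's first and last member, inclusive. The piece has weight $\lambda(Q_1)\cdots\lambda(Q_d)$. Pieces from different tuples are counted separately.

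**Algorithm-1. Vet a view**

While $W$ is nonempty, perform the following *step*.

- Choose $d\in\{1,\dots,n\}$ and $t\in\{2,4,8,\dots,2^{n+1}\}$ uniformly and independently.
- If $|W|<t$, probe a single vector of $W$.
- Otherwise, if any pieces exist, draw one with probability proportional to its weight. Probe the at most $2n$ cubes that form it.
- Apply the labeling rule.

When $W$ is empty, output $s$.

The algorithm needs to know neither $c$ nor $N$. It does enumerate tuples of cubes, so its local computation is not polynomial.

## 5. Correctness and Cost

The output is correct by Lemma 1. Lemma 3 says that the oracle's certificate always supplies a small cover of the frontier, and that it limits the user's work.

**Lemma 3:** Let $c(P)\le c$. At the start of every step, $W$ is covered by at most $c$ candidates. The algorithm asks at most $n(c+1)$ questions.

**Definition:** *Epoch, Productive step*

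An *epoch* is a maximal period during which $s$ and the level of the nonempty frontier stay constant. Put

$$Z=\sum_{Q\text{ candidate}}|Q\cap W|^r,\qquad \Psi=|W|\,Z.$$

A step with parameter $t$ is *productive* if it ends the epoch or multiplies $\Psi$ by at most $1-1/t$.

Within an epoch, both $W$ and the set of candidates only shrink. A step with badly chosen parameters therefore loses no progress. Lemma 4 identifies the good parameters.

**Lemma 4:** Let $c(P)\le c$ and $|P|\le N$. Whatever the past, a step with parameters $d,t$ is productive with probability at least $1/2$ if $t=2^{n+1}$, or if

$$t\ge8c^d\quad\text{and}\quad t^{d+1}\ge16Nc^d.$$

The first inequality accounts for the plateaus in Table 1, and the second for the slopes.

**Theorem 1:** Let $2\le c\le N$ be integers. On every source with $c(P)\le c$ and $|P|\le N$, and for every target, Algorithm-1 reaches a conclusive transcript with at most $n(c+1)$ questions and $O(n^8\,\Phi(c,N))$ probes in expectation.

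## 6. Lower Bounds

### 6.1 Hard Sources

We construct a region with no rows that the learner must cover by missing labels. The oracle can do so cheaply because it knows a list of secret cubes. Decoy rows spoil other attempts while revealing little about that list.

Fix $0<\varepsilon<1$ and integers $k\ge2$, $K\ge4$, $B\ge4$, $M\ge1$ and $1\le h\le\varepsilon B/2$. Divide the features into $B$ blocks of size $m=2kK$, so that $n=mB$. Put

$$\rho=(1-1/m)^B,\qquad R=\lceil 2n/\rho\rceil.$$

A vector is *near* if it has at most one zero in each block, and *far* otherwise. Let $X$ be the set of vectors with exactly one zero in each block.

**Definition:** *Random hard source*

- The *base rows* are $\mathbf 1$ and all far vectors with at most three zeros. There are at most $n^3$ of them.
- Draw $R$ independent *secret cubes*. Each requires one uniformly chosen feature in every block to be 1, and requires nothing else.
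- Independently draw $M$ *decoys* from the following distribution $\pi$. Take a uniform $x\in X$ and a uniform set of $h$ blocks. In each chosen block, keep a uniform set of $2k$ of the ones of $x$, and change the others to zero.

The source consists of the base rows and the *surviving* decoys, which are those in no secret cube. It ranks the base rows first, by decreasing number of ones, and then the decoys in the order drawn. The draw is *covered* if every near vector lies in a secret cube.

Lemma 5 says that the oracle's task is easy for every target.

**Lemma 5:** The draw is covered with probability at least $9/10$. In that case, every source $P$ consisting of the base rows and any subset of the surviving decoys has $c(P)\le4n^5/\rho$.

Lemma 6 says that the learner's task is hard for the target $\mathbf 1$.

**Lemma 6:** Put $\sigma=(\varepsilon/(4K))^{(k-1)h}$. Suppose an integer $t\ge1$ satisfies

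- (L1) $t\rho^{(1-\varepsilon)k}\le1/4$;
- (L2) $3n(t+R)\rho\,(2/K)^h\le1/40$;
- (L3) $M\sigma\ge4(2nt+R+3)$.

Run any deterministic learner with target $\mathbf 1$. With probability at least $4/5$ over the draw, the cubes reported missing in its first $t$ probes cover less than $3/4$ of $X$.

### 6.2 Randomized Learners

A suitable choice of parameters matches Theorem 1.

**Theorem 2:** For every $0<\delta<1$ there is a constant $D$ with the following property. For all integers $N\ge4$ and $c$ with $(\log N)^D\le c\le N$, there is an $n\le D\log N$ such that every learner, on some ranked source with $n$ features, $|P|\le N$ and $c(P)\le c$, makes more than $\Phi(c,N)^{1-\delta}$ probes with probability at least $3/4$. The target can be taken to be $\mathbf 1$.

The sources constructed have $n^8\le\Phi^\delta$, so Algorithm-1 handles them with $O(\Phi^{1+\delta})$ expected probes.

A ranking *respects dominance* if $u$ precedes $v$ whenever $u\ge v$ and $u\ne v$. This promise, made in [3], can let a learner stop before its transcript is conclusive. It does not help here.

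**Corollary 1:** Theorem 2 also holds for learners that are only required never to err on ranked sources that respect dominance.

### 6.3 Deterministic Learners

A deterministic learner can copy the source in at most $2nN$ probes, by probing both extensions of every proper prefix of a row. Theorem 3 says that the linear dependence on $N$ cannot be avoided, even with a polylogarithmic certificate.

**Theorem 3:** There is a constant $D_0$ with the following property. For all integers $N\ge4$ and $c$ with $(\log N)^{D_0}\le c\le N$, there is an $n\le D_0\log^2N$ such that every deterministic learner makes more than $N/2$ probes on some ranked source with $n$ features, $|P|\le N$ and $c(P)\le c$.

When $c$ is polylogarithmic in $N$, Algorithm-1 handles the same sources with $2^{O(\sqrt{\log N\log\log N})}$ expected probes.

## 7. Conclusion

A small certificate limits the user's work to $n(c+1)$ answers, but it limits the work at the source far less. Once $c$ exceeds a large power of $\log N$, the optimal exponent for randomized learners is that of Formula 1, and deterministic learners must essentially copy the source. The lower bounds hold even if the learner's initial query is already correct, so the whole cost lies in vetting it.

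We have not tried to minimize the factor $n^8$, and our lower bounds do not cover very small certificates. It also remains open whether the same probe bound is possible with running time polynomial in $n$ and $\Phi$.

## Appendix

### Proof of Lemma 1

Suppose the transcript is conclusive, and let $P',q'$ be consistent with it. Then $q'\le s$. Take $v\in P'$, which lies in no missing cube. If $v\ge s$, then $v\ge q'$. Otherwise $v\wedge s\le y$ for a negative row $y$. Then $v\ge q'$ would give $y\ge v\wedge s\ge q'$, which is false. So $s$ and $q'$ select the same rows of $P'$.

Conversely, let $v$ be unsettled. The source $P\cup\{v\}$ is consistent with all the probes. Both $s$ and $s\wedge v$ lie below every row labeled positive. Neither lies below a row labeled negative, since condition 2 fails. So both are consistent targets, and they disagree on $v$. ■

### Proof of Lemma 2

View vectors as the leaves of the binary tree of prefixes, so that each subtree is a cube. The maximal subtrees avoiding $p$ given leaves hang off the paths to those leaves, with at most $n$ per path. An interval is either the whole tree, or a union of maximal subtrees with at most two at each depth $1,\dots,n$. In both cases, intersect the subtrees with the given cube. ■

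### Proof of Lemma 3

Fix the current $s$. Take a conclusive transcript for $P$ and target $s$ with at most $c$ probes, and call it the certificate. Its most specific vector $s^*$ satisfies $s^*\ge s$. By Lemma 1, $s^*$ and $s$ select the same rows. These include $\mathbf 1$ and all rows that our user has labeled positive, whose minimum is $s$. Hence $s^*=s$.

Let $v\in W$ lie in none of the certificate's missing cubes. Since $v\not\ge s$, we have $v\wedge s\le y$ for one of the certificate's negative rows $y$. Here $y\in P$ and $y\not\ge s$. Consider the cube

$$E_y=\{u: u\wedge s=y\wedge s\}.$$

Every row $u\in P\cap E_y$ is unsettled in our transcript. Indeed, $u\not\ge s$, and $u$ lies in no missing cube. If $u\wedge s$ were below one of our negative rows, then $v\wedge s$ would be too, and $v$ would be settled.

In particular, $y$ is unsettled. Since $v$ has maximal level and $v\wedge s\le y\wedge s$, these two vectors are equal. Therefore $v\in E_y$ and $P\cap E_y\subseteq W$.

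At the start of a step no returned row lies in $W$, so each such $E_y$ is a candidate. The certificate's missing cubes are candidates too. Together these form a cover of $W$ by at most $c$ candidates.

Finally, a row submitted to the user lies in $P\cap W$, so by the argument above it lies in some $E_y$. A negative answer settles all of $E_y$. There are thus at most $c$ negative answers for each nonzero value of $s$. Each positive answer strictly lowers $s$. So there are at most $n$ positive answers, and $s$ takes at most $n$ nonzero values. ■

### Proof of Lemma 4

If $|W|<t$, the probed vector is either missing or returned and labeled. It becomes settled, so the step is productive. This includes the case $t=2^{n+1}$.

Assume now that $|W|\ge t$, so $w\le2|W|/t$. Write $g_Q=|Q\cap W|$, and let $F\le3^n$ be the number of candidates. Lemma 3 gives $\max g_Q\ge|W|/c$. By the power mean inequality,

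$$\sum_Q\lambda(Q)g_Q=\frac{\sum_Q g_Q^{r+1}}{Z}\ge\Big(\frac ZF\Big)^{1/r}\ge3^{-1/(2n)}\,\frac{|W|}{c}.$$

For any vector $v$, let $p(v)$ be the $\lambda$-probability of the candidates containing $v$. The left side above equals $\sum_{v\in W}p(v)$. For independent $Q_1,\dots,Q_d$ drawn from $\lambda$, convexity and $d\le n$ give

$$\mathbb E\,|W\cap Q_1\cap\dots\cap Q_d|=\sum_{v\in W}p(v)^d\ge\frac{|W|}{2c^d}.$$

A list of length $\ell$ yields at least $\ell/w-1$ groups. The total weight of the pieces is therefore at least

$$\frac{t}{4c^d}-1\ge\frac{t}{8c^d}.$$

The pieces of one tuple are disjoint, so the pieces containing a given $v$ have total weight at most $p(v)^d$. Call a row $y$ *light* if $p(y)<1/t$. The drawn piece contains a light row with probability at most

$$N\,t^{-d}\cdot\frac{8c^d}{t}\le\frac12.$$

Suppose it contains none, and the epoch does not end. If all its probes come back missing, at least $w\ge|W|/t$ vectors leave $W$. Otherwise some row $y$ with $p(y)\ge1/t$ is returned. The candidates containing $y$ are then eliminated, and they contribute at least $Z/t$ to $Z$. In either case the step is productive. ■

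### Proof of Theorem 1

Take $d=k$ if $\Phi=c^k$, and $d=k-1$ otherwise. By Section 3.3, in both cases

$$c^d\le\Phi\quad\text{and}\quad Nc^d\le\Phi^{d+1}.$$

If $8\Phi\le2^n$, let $t^*$ be the least power of two that is at least $8\Phi$. Then $d\le n$, and $(d,t^*)$ satisfies Lemma 4. If $8\Phi>2^n$, use the pair $(1,t^*)$ with $t^*=2^{n+1}$. Either way $t^*\le16\Phi$.

Thus, whatever the past, each step is a productive step with parameter $t^*$ with probability at least $1/(2n(n+1))$.

At the start of every step, Lemma 3 gives $\Psi\ge1$, and we have $\Psi\le6^n2^{nr}\le e^{4n^3}$. Since $\Psi$ does not increase within an epoch, at most $4n^3t^*+1$ such steps start in any one epoch.

The vector $s$ takes at most $n$ nonzero values. For each, the frontier's level only decreases and lies in $\{0,\dots,n-1\}$. So there are at most $n^2$ epochs.

The expected number of steps is therefore $O(n^7\Phi)$, and each makes at most $2n$ probes. Lemma 3 bounds the questions. ■

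### Proof of Lemma 5

A near vector lies in a random secret cube with probability at least $\rho$. So the draw fails to be covered with probability at most $2^ne^{-R\rho}\le2^ne^{-2n}\le1/10$. Assume it is covered, and let $q$ be the target.

*Case 1: $q$ is far.* Let $f,f'$ be two of its zeros in one block. For every other feature $i$, retrieve and label the base row with zero set $\{f,f',i\}$. This row is positive exactly when $q_i=0$. Also retrieve and label the positive row with zero set $\{f,f'\}$. Now $s=q$.

Any $v\not\ge q$ has $v_i=0$ and $q_i=1$ for some $i$, and is settled by the negative row for that $i$. So at most $n$ probes suffice.

*Case 2: $q$ is near.* Every vector above $q$ is near, and the only near row is $\mathbf 1$. So all other rows are negative. The at most $n^2$ base rows with two zeros settle every far vector.

A secret cube contains no surviving decoy. By Lemma 2, removing its base rows leaves a union of at most $n^4$ cubes with no rows. Over all secret cubes, these cover every near vector other than $\mathbf 1$. Since $R\le3n/\rho$, the total is at most $n^2+Rn^4\le4n^5/\rho$. ■

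### Proof of Lemma 6

Every row other than $\mathbf 1$ is negative, so questions reveal nothing about the draw. We consider only the first $t$ probes.

*Part 1: few secret cubes are exposed.* We compute the source's answers by a procedure that maintains a set of *exposed* secret cubes, initially empty. If the probed cube $Q$ contains a base row, return the first one. Otherwise repeat the following.

- Take the first drawn decoy that lies in $Q$ and in no exposed cube. If there is none, answer missing.
- *Test* this decoy by exposing all secret cubes that contain it. If no secret cube contains it, return it.

Only decoys in secret cubes are skipped, so the answers are correct. Each test ends a probe or exposes a new cube. There are therefore at most $t+R$ tests.

Fix the decoys and all secret cubes except one, $T$. Run the learner against the same procedure with $T$ left out. This run tests at most $t+R$ decoys and does not depend on $T$. If $T$ contains none of the tested decoys, the true run is identical and never exposes $T$.

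Each decoy lies in $T$ with probability

$$(1-1/m)^{B-h}K^{-h}\le\rho\,(2/K)^h.$$

So $T$ is exposed with probability at most $(t+R)\rho(2/K)^h$.

Every secret cube contains exactly a fraction $\rho$ of $X$, and $R\rho\le3n$. By (L2), the expected fraction of $X$ in exposed cubes is at most $1/40$. With probability at least $9/10$, that fraction is at most $1/4$.

*Part 2: large regions contain decoys.* Fix the secret cubes. Consider all sets formed by taking a union of at most $t$ cubes and removing a union of secret cubes. There are at most $(3^n+1)^t2^R\le e^{2nt+R}$ such sets.

A set of $\pi$-measure at least $\sigma/4$ avoids all $M$ drawn decoys with probability at most $e^{-M\sigma/4}$. By (L3), with probability at least $1-e^{-3}>9/10$, every set in this family with measure at least $\sigma/4$ contains a drawn decoy.

*Part 3: the missing cubes cover little.* The events of Parts 1 and 2 both hold with probability at least $4/5$. Assume they do. Suppose, for a contradiction, that the missing cubes cover at least $3/4$ of $X$.

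Let $U$ be the union of the missing cubes, minus the exposed cubes. By the procedure in Part 1, $U$ contains no drawn decoy.

Call a cube *long* if it requires more than $(1-\varepsilon)kB$ ones. If a long cube requires $\ell_i$ ones in block $i$, the fraction of $X$ that it contains is at most

$$\prod_i(1-\ell_i/m)\le(1-1/m)^{\sum_i\ell_i}\le\rho^{(1-\varepsilon)k}.$$

By (L1), the long missing cubes cover at most $1/4$ of $X$. So at least $1/4$ of the vectors $x\in X$ lie in no exposed cube and in some missing cube $Q$ that is not long.

Fix such an $x$ and $Q$, and generate a fresh sample from $\pi$ starting from $x$. In at least $\varepsilon B$ blocks, $Q$ requires at most $k-1$ ones. Since $h\le\varepsilon B/2$, all $h$ chosen blocks are of this kind with probability at least $(\varepsilon/2)^h$. In each such block, all the required ones are kept with probability at least

$$(k/m)^{k-1}=(2K)^{-(k-1)}.$$

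The required zeros of $Q$ are always kept. So the sample lies in $Q$ with probability at least $\sigma$.

The sample lies in no exposed cube, because it is below $x$ and secret cubes require only ones. Hence $\pi(U)\ge\sigma/4$, contradicting Part 2. ■

### Proof of Theorem 2

*Parameters.* Put $\varepsilon=\delta/14$ and $\gamma=1-7\varepsilon>1/2$. Fix an integer $K\ge4/\varepsilon$ so large that $\mu=\ln(K/2)$ satisfies $\ln(4K/\varepsilon)\le(1+\varepsilon)\mu$. Note that $K>56$ and $\mu\ge1$.

Take $k$ from Formula 1, and write $a=\ln c$, $b=\ln\Phi$ and $L=\ln N$. Section 3.3 gives

$$a\le b\le ka,\qquad b+(k-1)(b-a)\le L,\qquad (k-1)^2a\le L.$$

With $m=2kK$, let $B$ be the least integer such that $(1-1/m)^B\le c^{-\gamma}$. Then

$$c^{-\gamma}/2\le\rho\le c^{-\gamma},\qquad am/4\le B\le am.$$

The bounds on $B$ use $1/m\le-\ln(1-1/m)\le2/m$ and $7\varepsilon am\ge1$. It follows that $B\ge4$ and $n\le4k^2K^2a\le16K^2L$.

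Since $\log N\ge2$, we can choose $D\ge16K^2$, depending only on $\delta$, so that $c\ge(\log N)^D$ implies

$$1000\,n^5\le c^\varepsilon.$$

Finally, set

$$t=\lfloor\Phi^{1-\delta}\rfloor,\qquad h=\Big\lceil\frac{\gamma(b-a)+\varepsilon a}{\mu}\Big\rceil,\qquad M=\Big\lceil\frac{4(2nt+R+3)}{\sigma}\Big\rceil.$$

Because $\mu\le\ln n\le\varepsilon a$, we have

$$\gamma(b-a)+\varepsilon a\le\mu h\le\gamma(b-a)+2\varepsilon a.$$

In particular $1\le h\le ka\le\varepsilon am/8\le\varepsilon B/2$, as the construction requires. Also $t\le\Phi^\gamma$ and $R\le6nc^\gamma\le6n\Phi^\gamma$.

*Conditions of Lemma 6.* Since $\gamma(1-\varepsilon)\ge1-8\varepsilon$, the left side of (L1) is at most

$$c^{(1-14\varepsilon)k}\,c^{-(1-8\varepsilon)k}=c^{-6\varepsilon k}\le1/4.$$

The left side of (L2) is at most

$$21n^2\,\Phi^\gamma c^{-\gamma}e^{-\mu h}\le21n^2c^{-\varepsilon}\le1/40.$$

Condition (L3) holds by the choice of $M$.

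*Size of the source.* We have $M\le45n\Phi^\gamma/\sigma\le c^\varepsilon\Phi^\gamma/\sigma$. Therefore

$$\begin{aligned}\ln M&\le\varepsilon a+\gamma b+(1+\varepsilon)(k-1)\big(\gamma(b-a)+2\varepsilon a\big)\\&\le(1+\varepsilon)\gamma L+5\varepsilon(k-1)a\\&\le(\gamma+6\varepsilon)L=(1-\varepsilon)L.\end{aligned}$$

So $|P|\le n^3+N^{1-\varepsilon}\le N$. For a covered draw, Lemma 5 gives $c(P)\le8n^5c^\gamma\le c$.

*Conclusion.* With target $\mathbf 1$ we always have $s=\mathbf 1$. Every negative row is far, and so is every vector below one. A vector of $X$ can therefore be settled only by a missing cube.

Apply Lemma 6 for each value of the learner's coins. Over the draw and the coins, the learner stops within $t$ probes with probability at most $1/5$. Covered draws have probability at least $9/10$. Hence for some covered draw, the probability over the coins is at most $2/9<1/4$. ■

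### Proof of Corollary 1

Use the same parameters. All decoys have the same number of ones, which is smaller than that of any base row. So the ranking respects dominance.

No vector of $X$ is above a base row, since $B\ge4$. A vector of $X$ above a given decoy agrees with it on $B-h$ blocks. Thus the fraction of $X$ lying above some row returned in the first $t$ probes is at most

$$t\,m^{-(B-h)}\le c^ke^{-B/2}\le c^{k-kK/4}<1/4.$$

In the event of Lemma 6, some $x\in X$ therefore lies in no missing cube and above no returned row. Form a new source from $\mathbf 1$ and the returned rows, in their original order, followed by $x$. It respects dominance and gives the same answers.

The targets $\mathbf 1$ and $x$ both agree with all labels, since no far row is above $x$. They disagree on $x$, so the learner cannot stop. The averaging argument of Theorem 2 completes the proof. ■

### Proof of Theorem 3

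Let $D$ be the constant of Theorem 2 for $\delta=1/2$, and let $D_0=\max\{9,2D\}$. Put

$$k=\lceil2\log N/\log c\rceil,\qquad N'=c^{k^2}.$$

Then $k\ge2$ and $\Phi(c,N')=c^k\ge N^2$. Since $\log c\ge9$ and $k\le3\log N/\log c$, we have $\log N'\le\log^2N$. Hence $(\log N')^D\le c\le N'$.

Apply the proof of Theorem 2 to $c$ and $N'$. It gives a covered draw on which the deterministic learner makes more than $N$ probes. Here $n\le D\log^2N$ and $n^3\le N/2$.

Delete every decoy except those returned in the first $\lfloor N/2\rfloor$ probes. Each returned row is still the first match for its probe, and each missing cube is still missing. These answers are therefore unchanged, and the learner makes at least one more probe.

The new source has at most $n^3+N/2\le N$ rows. By Lemma 5, its certificate size is still at most $c$. ■
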